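\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,natbib,algorithm,amsmath,amssymb,amsthm}
\usepackage[noend]{algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tail}{\bar\Phi}
\newcommand{\etts}{c_\star}

\title{Minimax Optimal Early Stopping Policies\\ for Gaussian Learning Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the time needed to reach a target accuracy when learning curves
are drawn from a Gaussian process whose mean and kernel are unknown and
arbitrary. Suppose a complete run takes $T$ steps, and the Bayes optimal
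policy, which knows the prior, needs expected time at most $C$. For
$C^{1/2+\epsilon}\le T\le C/2$, we show that the minimax expected time is
$\Theta(T\sqrt C)$, with no logarithmic gap. In contrast, random search,
Hyperband, and all other policies that only compare runs of equal length
need $\Omega(TC)$ in the worst case. For arbitrary success conditions with
no fixed horizon, the minimax expected time is between $\Omega(C^{3/2})$
and $O(C^{3/2}\log C)$.
\end{abstract}

\section{Introduction}

In hyperparameter tuning, the first part of a training run often says a good
deal about how the run will end. Each hyperparameter vector $x$ produces a
sequence of accuracies $f(x,1),\dots,f(x,T)$, revealed one at a time, and a
policy can save work by abandoning sequences that look unpromising.

\citet{streeter} solved this problem in the case where $x$ is sampled at
random and the resulting distribution over curves, the \emph{prior}, is known.
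In his experiments, policies computed from previously recorded curves were up
to 13 times faster than random search. Policies that had to collect their own
curves achieved much less. This raises the question of how much of the gap is
unavoidable.

In this work we ask that question for Gaussian processes, a standard model of
learning curves \citep{swersky}: \emph{if we know that the curves are
Gaussian, and know nothing else about them, how close can we get to the Bayes
optimal policy?} We assume no smoothness, monotonicity, stationarity or Markov
property. Runs that start well may finish badly, and the useful signal may be
any linear combination of past values.

It is not obvious that this assumption helps. Fitting the kernel requires
about $T$ complete runs, and when $T$ is comparable to the optimal time $C$,
random search would already have succeeded by then. However, most of the
kernel is not needed. The optimal policy can afford only about $C/t$ runs of
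length $t$, while predicting the outcome from the first $t$ values takes about
$t$ complete runs of training data. These numbers balance at $t=\sqrt C$,
which suggests that $\sqrt C$ complete runs should be enough.

We make two contributions. First, when the goal is a target final accuracy, we
prove that this estimate is correct up to a constant factor. The upper bound
is attained by a variant of Successive Halving that ranks runs by
least-squares predictions, and that needs to know neither $C$ nor the target.
The lower bound holds for all policies. In particular, the worst case over $T$
is $\Theta(C^{3/2})$, compared with $\Theta(C^2)$ for general priors.

Second, we show that the exponent $3/2$ survives when success is an arbitrary
known property of the curve so far, such as exceeding a target at \emph{some}
time step.

\section{Related Work}

Our benchmark is the optimal policy of \citet{streeter}, who also proposed an
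explore-exploit algorithm for unknown priors and evaluated it empirically.
When runs reveal nothing before they succeed, the price of not knowing the
prior is a logarithmic factor \citep{luby,scaman}. The schedules that achieve
this ignore observations, so their guarantees are relative to a weaker
benchmark.

The closest algorithm to ours is that of \citet{baker}, who regress final
accuracy on partial curves and use the predictions inside Hyperband. Their
evaluation is empirical. Other methods extrapolate curves using a specified
kernel or parametric family \citep{swersky,domhan}. Guarantees for Successive
Halving and Hyperband \citep{jamieson,li} are stated in terms of an envelope on
the convergence of the curves. Those for the prior-guided variant of
\citet{hennig} assume a bound on the extrapolation error. \citet{yang} shows
that keeping the current leaders is optimal under independent increments, and
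staged selection with a \emph{known} Gaussian covariance goes back to
\citet{cochran}. \citet{russo} learn to stop an i.i.d.\ sequence, and
\citet{wang} learn a Gaussian process prior from offline data. None of these
works bounds the time to success under an unknown kernel in terms of the Bayes
optimal time.

Finally, we borrow several tools. Combining predictors by a second regression
is stacking \citep{wolpert,breiman}. The nested constraints of
Lemma~\ref{lem:profile} are of the kind found in the generalized random energy
model \citep{derrida}. The synthetic curves of \S\ref{sec:general} use the
invariance behind rotation tests \citep{langsrud}, and our use of
hypercontractivity to analyze them is in the spirit of \citet{klartag}.

\section{Theoretical Results}

We first define the problem, then prove matching upper and lower bounds,
compare them with what rank-based policies can achieve, and treat general
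success conditions.

\subsection{Problem Definition}

Each seed produces an independent \emph{curve} $F=(F_1,\dots,F_T)$ drawn from
the prior. The prior is \emph{Gaussian} if $F$ is multivariate normal,
possibly with singular covariance. The values of a curve are observed in
order, at unit cost each. A run is \emph{complete} once $F_T$ has been
observed, and it \emph{succeeds} if $F_T\ge a$, where $a$ is the target.

\subsubsection{Types of Policies}

\begin{definition}
A \textbf{policy} decides at each step, using all past observations and
possibly randomness, whether to start a new run or to extend one of the
existing runs. We write $\etts(\pi)$ for the expected number of steps taken by
$\pi$ until its first success, and $\OPT=\inf_\pi\etts(\pi)$ for the Bayes
optimal value under the given prior and target.
\end{definition}

\begin{definition}
A \textbf{stopping rule} $\tau$ controls a single run. It makes at least one
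observation, and stops no later than the time of success. We write $c(\tau)$
for its expected cost and $q(\tau)$ for its success probability.
\end{definition}

\citet[Lemmas 1 and 3]{streeter} proved that, for any prior and any success
condition,
\begin{equation}\label{eq:opt}
  \OPT=\inf_\tau \frac{c(\tau)}{q(\tau)} .
\end{equation}
Note that $\OPT\ge T$. Because $c(\tau)\ge1$, we also have
$\Prob[F_T\ge a]\ge1/\OPT$. Random search, which completes every run,
therefore takes expected time at most $T\cdot\OPT$.

We write $\phi$ and $\tail$ for the standard normal density and upper tail. We
will use the following standard facts for $x\ge0$: the function
$e^{x^2/2}\tail(x)$ is decreasing, and $\phi(x)/\tail(x)\le x+1$. Integrating
the latter gives
\begin{equation}\label{eq:shift}
  \tail(x+y)\ge \tail(x)\,e^{-y(x+y+1)}\qquad (x,y\ge0).
\end{equation}

\subsection{Optimal Policies}

Our policy $\pi_\ell$ has one parameter, an integer $\ell\ge2$ that gives the
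number of checkpoints. It executes Algorithm~\ref{alg:round} for
$r=2,4,8,\dots$, each time with fresh seeds. By convention $F_t=F_T$ for
$t>T$, and these values cost nothing. Ties are broken by seed index.

\begin{algorithm}[h]
\caption{Round$(r)$}\label{alg:round}
\begin{algorithmic}
\STATE Set $m=r^\ell$, $J=\log_2m$, and $t_k=m/2^k$ for $0\le k\le J$.
\STATE Set $N_i=m^2r^{2-i}$ for $1\le i\le\ell$, and $N_{\ell+1}=m$.
\STATE Complete $6m$ runs. For each $k$, let $G_k$ be the least-squares affine
  fit of $F_T$ on $F_{1:t_k}$.
\STATE Complete $6m$ new runs. For each $i\le\ell$, use them to compute the
  least-squares affine fit $\hat Z_i$ of $F_T$ on $(G_k: t_k\le r^i)$.
\STATE Sample $N_1$ new seeds.
\FOR{$i=1,\dots,\ell$}
\STATE Extend the $N_i$ remaining runs to length $r^i$. Keep the $N_{i+1}$
  with largest $\hat Z_i$.
\ENDFOR
\STATE Complete the $m$ remaining runs.
\end{algorithmic}
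\end{algorithm}

\begin{theorem}\label{thm:main}
(a) Fix $\ell\ge2$. For every Gaussian prior and every target with
$\OPT\le C$,
\[
  \etts(\pi_\ell)=O\big(T\sqrt C+C^{1+1/\ell}\big).
\]
(b) Fix $\epsilon>0$, and suppose $C^{1/2+\epsilon}\le T\le C/2$. There is a
target $a$ such that every policy $\pi$, even one that depends on $T$, $C$ and
$a$, has
\[
  \etts(\pi)=\Omega\big(T\sqrt C\big)
\]
for some Gaussian prior with $\OPT\le C$.

The implied constants depend only on $\ell$ and $\epsilon$, respectively.
\end{theorem}

For $\ell\ge1/\epsilon$ the two bounds match. In the language of
hyperparameter tuning, not knowing the kernel costs as much as
$\Theta(\sqrt C)$ complete training runs. Since $T\le C$, two checkpoints
suffice for expected time $O(C^{3/2})$, and part (b) with
$T=\lfloor C/2\rfloor$ shows that this is optimal. Because $\pi_\ell$ never
looks at $a$, its guarantee holds for all targets at once.

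\subsubsection{The upper bound}

The proof of part (a) has three steps. We first turn the assumption
$\OPT\le C$ into a deterministic bound on the target
(Lemma~\ref{lem:profile}). We then show that the fitted predictors admit
thresholds that reach this target (Lemma~\ref{lem:thresholds}). Finally, we
show that enough runs clear those thresholds (Lemma~\ref{lem:round}).

If $F_T$ is deterministic, the first complete run succeeds. Otherwise, rescale
the curves and the target so that $Y=F_T$ is standard normal, which does not
affect the policy. Norms $\|\cdot\|$ and inner products are those of $L^2$
over a fresh curve, with the training data held fixed, and $|\cdot|$ is the
Euclidean norm. Put $L=\ln m$, $t_{J+1}=0$, and
\[
  M_k=\E[Y\mid F_{1:t_k}],\qquad V_k=\|M_k\|^2,
\]
so that $1\ge V_0\ge\dots\ge V_{J+1}=0$. Let $A\ge4$ be a constant to be
chosen later, and consider a round with $m^2\ge AC$ and $2m>A$. Define $s$ and
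$s_k>0$ by
\[
  \tail(s)=\frac A{4m},\qquad s_k^2=s^2+2k\ln2+4\ln(k+1).
\]
Then $0<s\le\sqrt{2L}$ and $\tail(s_k)\le2^{-k}(k+1)^{-2}\,\tail(s)$.

The first lemma says that a successful run cannot rely on too much luck late
in its life, because few runs live that long. We view $[0,1]$ as the variance
of $Y$, listed in the order in which it is revealed.

\begin{lemma}\label{lem:profile}
There is a step function $\gamma:[0,1]\to[0,\infty)$ with $\int_0^1\gamma\ge a$
and $\int_{V_k}^1\gamma^2\le s_k^2$ for $0\le k\le J+1$.
\end{lemma}
\begin{proof}
Let $M_{-1}=Y$ and $V_{-1}=1$. For $0\le j\le J+1$ put $D_j=M_{j-1}-M_j$ and
$\sigma_j=\|D_j\|=\sqrt{V_{j-1}-V_j}$. The $D_j$ are independent Gaussians
that sum to $Y$, and $(D_0,\dots,D_k)$ is independent of $F_{1:t_k}$. Vectors
in this proof are indexed by those $j$ with $\sigma_j>0$.

The cylinders $\{g:\sum_{j\le k}g_j^2\le s_k^2\}$ have the origin as a common
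interior point. Hence the support function of their intersection is the
infimal convolution of their support functions, and the infimum is attained
\citep[Corollary 16.4.1]{rockafellar}. That is, if $g$ maximizes
$\sigma\cdot g$ over the intersection, there are vectors $y_k$, supported on
indices $j\le k$, with
\[
  \sum_ky_k=\sigma,\qquad \sum_ks_k|y_k|=\sigma\cdot g .
\]
Let $U_k=\sum_jy_{k,j}D_j/\sigma_j$. Then $Y=\sum_kU_k$, and
$U_k\sim N(0,|y_k|^2)$ is independent of $F_{1:t_k}$. If $t_k\ge T$ then
$U_k=0$.

Suppose that $a>\sigma\cdot g$. By \eqref{eq:opt}, some stopping rule has
$c\le2Cq$. Whenever it succeeds, there is a $k$ with $U_k>s_k|y_k|$. This $k$
has $t_k<T$, so the rule made more than $t_k$ observations. The latter event
is independent of $U_k$, and by Markov's inequality its probability is at most
$c/(t_k+1)\le2^kc/m\le2^{k+1}mq/A$. Therefore
\[
  q\le\sum_k\frac{2^{k+1}mq}{A}\,\tail(s_k)\le\frac q2\sum_{k\ge0}\frac1{(k+1)^2}<q,
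\]
a contradiction. So $\sigma\cdot g\ge a$. The maximizer $g$ is nonnegative,
and we take $\gamma=g_j/\sigma_j$ on $(V_j,V_{j-1}]$.
\end{proof}

Next we record the accuracy of the fits. The following standard calculation is
included in Appendix A.

\begin{lemma}\label{lem:ls}
Let $(X,Y)$ be jointly Gaussian with $X\in\R^d$ and $\Var Y\le1$. Let $G$ be
the least-squares affine fit of $Y$ on $X$ from $n\ge2d+4$ samples, and let
$e=G-\E[Y\mid X]$. Then $\E\|e\|^2\le5d/n$. Moreover,
$\E\langle e,W\rangle^2\le2/n$ for any fixed, centered, affine function $W$ of
$X$ with $\|W\|\le1$.
\end{lemma}

Given the first training set, $Y$ and the $G_k$ are jointly Gaussian. Define
\[
  e_k=G_k-M_k,\qquad Z_i=\E[Y\mid G_k: t_k\le r^i]\quad(1\le i\le\ell),
\]
and let $Z_0=0$, $Z_{\ell+1}=Y$, and $v_i=\|Z_i\|^2$. Put
$\delta=2^{-2\ell-3}$ and $B=28/\delta$. We call the training data \emph{good}
if
\begin{enumerate}
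\item $\sum_k\|e_k\|^{1/2}\le B$,
\item $|\langle e_k,M_k\rangle|\le r^{-1/4}$ for all $k$,
\item $\|e_k\|\le r^{-1/4}$ whenever $t_k\le m/r$, and
\item $\|\hat Z_i-Z_i\|\le r^{-1/4}$ for $1\le i\le\ell$.
\end{enumerate}
Lemma~\ref{lem:ls} gives $\E\|e_k\|^2\le2^{-k}$, so the sum in the first
condition has mean at most $\sum_k2^{-k/4}<7$. By Markov's inequality that
condition fails with probability at most $\delta/4$, and the others fail with
probability $O(r^{-1/2}+J\sqrt r/m)$. The data are thus good with probability
at least $1-\delta/4-o(1)$ as $r\to\infty$. Here and below, error terms and the
meaning of ``large $r$'' do not depend on the prior, $T$, $C$ or $a$.

The difficulty is that $\|e_0\|$ can be of constant order, so the last
checkpoint can miss a constant amount of variance. Far in a Gaussian tail, this
could reduce the success probability by a power of $m$. The next lemma shows
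that the loss is covered by two advantages over the optimal policy: each $N_i$
with $i\le\ell$ contains a spare factor of $r$, and the number of completed
runs contains a spare constant factor.

\begin{lemma}\label{lem:thresholds}
There is a constant $K$, depending on $\ell$ but not on $A$, such that for
large $r$ and good training data there exist $b_1,\dots,b_{\ell+1}\ge0$ with
\begin{align}
  \textstyle\sum_{i=1}^{\ell+1}b_i\sqrt{v_i-v_{i-1}}&\ge a+1/\sqrt L, \label{eq:reach}\\
  b_{\ell+1}&\le s+K/\sqrt L, \label{eq:last}\\
  \textstyle\sum_{j\ge i}b_j^2&\le2\ln(N_i/\sqrt r)\qquad(1\le i\le\ell). \label{eq:pool}
\end{align}
\end{lemma}
\begin{proof}
\emph{The missed variance.} If $t_k\le r^i$, then
\[
  V_k+\langle e_k,M_k\rangle=\langle G_k,Y\rangle=\langle G_k,Z_i\rangle
  \le(\sqrt{V_k}+\|e_k\|)\sqrt{v_i}.
\]
Using $\sqrt{V_kv_i}\le(V_k+v_i)/2$, we obtain
\begin{equation}\label{eq:missed}
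  V_k-v_i\le2\sqrt{v_i}\,\|e_k\|+2r^{-1/4}.
\end{equation}
Let $\omega_0=0$, and for $1\le i\le\ell$ let $\omega_i$ be the value of $V_k$
for which $t_k=r^i$. Then $v_i\le\omega_i$, and \eqref{eq:missed} gives
$\omega_i-v_i\le4r^{-1/4}$ for $i<\ell$. Write $\rho=\sqrt{v_\ell}$.

\emph{The resulting loss.} Take $\gamma$ from Lemma~\ref{lem:profile}, and let
$u_k$ be the least $u\in[0,1]$ with $\int_u^1\gamma^2\le s_k^2$. Then
$u_k\le V_k$ and $u_0\ge\dots\ge u_{J+1}=0$. If $u_k>0$ then
$\int_{u_k}^1\gamma^2=s_k^2$, so in all cases
\[
  \int_{u_{k+1}}^{u_k}\gamma^2\le s_{k+1}^2-s_k^2\le6\ln2<\tfrac92 .
\]
An interval whose endpoints are out of order is regarded as empty. The part of
$[u_{k+1},u_k]$ above $v_\ell$ has length at most $(V_k-v_\ell)_+$. By
Cauchy--Schwarz and \eqref{eq:missed},
\[
  \int_{[v_\ell,u_0]}\gamma\le\sum_{k=0}^J\sqrt{\tfrac92(V_k-v_\ell)_+}
  \le3B\sqrt\rho+3(J+1)r^{-1/8}.
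\]
Similarly, $\int_{[v_i,\omega_i]}\gamma\le2r^{-1/8}s_{J+1}$ for $i<\ell$. The
rest of $[0,1]$ is covered by the intervals
\[
  P_i=[\omega_{i-1},v_i]\quad(1\le i\le\ell),\qquad
  P_{\ell+1}=[\max\{\omega_{\ell-1},v_\ell,u_0\},1],
\]
which satisfy $P_i\subseteq[v_{i-1},v_i]$. Let
$\beta_i=(\int_{P_i}\gamma^2)^{1/2}$. Applying Cauchy--Schwarz on each $P_i$
gives, for large $r$,
\begin{equation}\label{eq:loss}
  a\le\int_0^1\gamma\le\sum_i\beta_i\sqrt{v_i-v_{i-1}}+3B\sqrt\rho+1/\sqrt L .
\end{equation}

\emph{Covering the loss.} Let $\kappa=1/(12\ell^{3/2})$ and
$K=2+9B^2/(2\kappa)$. Set $b_i=\beta_i+\kappa\sqrt L$ for $i\le\ell$, and
$b_{\ell+1}=\beta_{\ell+1}+K/\sqrt L$. We have
$\sum_{i\le\ell}\sqrt{v_i-v_{i-1}}\ge\rho$ and $\sqrt{1-v_\ell}\ge1-\rho$.
Once $\kappa L\ge2K$, replacing $\beta$ by $b$ therefore increases the sum in
\eqref{eq:loss} by at least
\[
  \kappa\rho\sqrt L+\frac{K(1-\rho)}{\sqrt L}
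  \ge\frac{\kappa\rho\sqrt L}2+\frac{K-2}{\sqrt L}+\frac2{\sqrt L}
  \ge3B\sqrt\rho+\frac2{\sqrt L},
\]
where the last step is the AM--GM inequality. This proves \eqref{eq:reach}.
Since $P_{\ell+1}\subseteq[u_0,1]$, we have $\beta_{\ell+1}\le s$, which proves
\eqref{eq:last}.

For $i\le\ell$, the intervals $P_i,\dots,P_{\ell+1}$ have disjoint interiors
and lie in $[\omega_{i-1},1]$. Also $\omega_{i-1}=V_k$ for some $k$ with
$2^k\le2m/r^{i-1}$. Lemma~\ref{lem:profile} thus gives
\[
  \sum_{j\ge i}\beta_j^2\le2L+2\ln(m/r^{i-1})+o(L)=2\ln(N_i/r)+o(L)\le5L .
\]
Replacing $\beta$ by $b$ increases this sum by at most
$(2\sqrt{5\ell}\,\kappa+\ell\kappa^2)L+O(1)\le L/(2\ell)+O(1)$. Because
$\ln r=L/\ell$, this proves \eqref{eq:pool}.
\end{proof}

\begin{lemma}\label{lem:round}
There are constants $A$ and $r_0$, depending only on $\ell$, such that every
round with $r\ge r_0$ and $m^2\ge AC$ fails with probability at most $\delta$.
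\end{lemma}
\begin{proof}
Let $\Delta=4\ln(4(\ell+1)/\delta)$ and $A=4\Delta e^{2K}$. Fix good training
data, and let $p_i=\tail(b_i)$. For large $r$, \eqref{eq:shift} and
\eqref{eq:last} give $p_{\ell+1}\ge e^{-2K}A/(4m)=\Delta/m$. The bound
$\tail(b)\ge\phi(b)/(b+1)$ and \eqref{eq:pool} give
$\prod_{j\ge i}p_j\ge r^{1/3}/N_i$ for $i\le\ell$. Hence the integers
\[
  n_{\ell+1}=\lceil\Delta/p_{\ell+1}\rceil,\qquad
  n_i=\lceil2n_{i+1}/p_i\rceil\quad(1\le i\le\ell)
\]
satisfy $\Delta\le n_i\le N_i$ for all $i\le\ell+1$ when $r$ is large.

Let $\eta=r^{-1/5}$. On a fresh curve, $\hat Z_i-Z_i$ is Gaussian with
$L^2$ norm at most $r^{-1/4}$. So with probability $1-o(1)$,
\begin{equation}\label{eq:uniform}
  |\hat Z_i-Z_i|\le\eta\quad\text{for all $i\le\ell$ and all $N_1$ sampled curves.}
\end{equation}

Regard completion as stage $\ell+1$, and let
$\theta_i=\sum_{j=1}^i(b_j\sqrt{v_j-v_{j-1}}-2\eta)$. Call a run that enters
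stage $i$ \emph{on track} if $Z_{i-1}\ge\theta_{i-1}$. All runs entering stage
1 are on track. For $i\ge2$, the set of on-track runs is determined by the
values of the predictors $G_k$ with $t_k\le r^{i-1}$, and the increments
$Z_i-Z_{i-1}$ are independent of these values. At every stage, then, each
on-track run independently has $Z_i-Z_{i-1}\ge b_i\sqrt{v_i-v_{i-1}}$ with
probability at least $p_i$.

Suppose at least $n_i$ runs are on track at stage $i\le\ell$. By the Chernoff
bound, at least $n_{i+1}$ of them have such an increment, except with
probability $e^{-n_{i+1}/4}\le e^{-\Delta/4}$. Under \eqref{eq:uniform} these
runs have $\hat Z_i\ge\theta_i+\eta$. The $n_{i+1}$ highest ranked runs
consequently have $Z_i\ge\theta_i$, and they enter stage $i+1$ on track.

At stage $\ell+1$, except with probability $e^{-\Delta}$, some on-track run has
$Y\ge\theta_\ell+b_{\ell+1}\sqrt{1-v_\ell}$. By \eqref{eq:reach} this is at
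least $a+1/\sqrt L-2\ell\eta\ge a$. The total failure probability, including
that of bad training data, is at most
$\delta/4+(\ell+1)e^{-\Delta/4}+o(1)\le\delta$.
\end{proof}

A round costs at most $13mT+\ell m^2r^2$, and this bound grows by a factor
between $2$ and $2^{2\ell+2}=1/(2\delta)$ from one round to the next. The
expected total cost is therefore within a constant factor of the bound for the
first round covered by Lemma~\ref{lem:round}. That round has $m=O(\sqrt C)$ and
$r^2=O(C^{1/\ell})$, which proves Theorem~\ref{thm:main}(a).

\subsubsection{The lower bound}\label{sec:lower}

The natural hard instance makes $F_T$ a hidden linear function of the first
$\sqrt C$ observations. This is not quite hard enough, because even a weak
estimate of the function becomes useful when it is used to choose among many
seeds. We instead spread the signal evenly over $\Theta(\log C)$ time scales.
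Each scale carries just enough signal for an informed policy to discard a
constant fraction of its runs.

Because $\etts(\pi)\ge T$ always, we may assume $C$ is large in terms of
$\epsilon$. In this subsection, let
\[
  m=\lfloor\sqrt C/2\rfloor,\quad L=\ln m,\quad \tail(a)=1/m,\quad
  J=\lfloor\min\{\epsilon,1/27\}\,a^2\rfloor .
\]
Then $L\le a^2\le2L$, so $J=\Theta(L)$. Divide the first $d=(2^J-1)m$ time
steps into consecutive blocks of lengths $d_j=2^{j-1}m$, for $1\le j\le J$.
Note that $d<m^{1+2\epsilon}\le T$. Each $w\in\R^d$ defines a Gaussian prior:
draw $X\sim N(0,I_d)$ and set
\[
  F_t=X_t-m\quad(t\le d),\qquad F_t=0\quad(d<t<T),\qquad F_T=w\cdot X .
\]
(The shift by $m$ matters only in \S\ref{sec:general}.)

We draw $w\sim N(0,\Lambda)$, where $\Lambda$ is diagonal with entries
$1/(Jd_j)$ on block $j$. Call $w$ \emph{typical} if its squared norm on every
block lies within $(1\pm m^{-1/3})/J$. By Chebyshev's inequality, $w$ is
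typical with probability $1-o(1)$.

\begin{lemma}\label{lem:easy}
If $w$ is typical then $\OPT\le C$.
\end{lemma}
\begin{proof}
Let $S_j$ be the contribution of the first $j$ blocks to $w\cdot X$. Its
variance is $(1+O(m^{-1/3}))j/J$. Consider the rule that stops after block
$j<J$ if $S_j<aj/(2J)$, stops after block $J$ if $S_J<a$, and otherwise
completes the run.

By \eqref{eq:shift}, $\Prob[S_J\ge a]=(1+o(1))/m$. Since $a^2\ge27J$,
\[
  \Prob[S_j\ge aj/(2J)]\le e^{-(1-o(1))a^2j/(8J)}\le e^{-3j}.
\]
Thus $c\le m\sum_{j\ge0}2^je^{-3j}+(1+o(1))T/m\le1.12m+(1+o(1))T/m$.

Given $S_J=y\ge a$, the variable $S_j$ is Gaussian with mean at least
$(1-o(1))aj/J$ and variance at most $(1+o(1))j/J$. By the same calculation it
falls below $aj/(2J)$ with probability at most $e^{-3j}$. Summing over
$j\ge1$ gives $q\ge0.9/m$. Hence $c/q\le1.25m^2+1.2T\le C$.
\end{proof}

Within $mT$ steps a policy uses at most $N=m^4$ seeds. Let
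$X^{(1)},\dots,X^{(N)}$ be their vectors, in order of first use, and let
$Y_i=w\cdot X^{(i)}$. Given these vectors, $(Y_i)$ is a centered Gaussian
vector with covariance $\Gamma_{ij}=X^{(i)}\cdot\Lambda X^{(j)}$. The next
lemma limits what can be learned from \emph{any} choice of $m$ seeds. It is
proved in Appendix A.

\begin{lemma}\label{lem:design}
With probability $1-o(1)$, we have $\Gamma_{ii}\le1+m^{-1/3}$ for all $i$, and
the following hold for every set $H$ of at most $m$ indices.
\begin{enumerate}
\item All eigenvalues of $\Gamma_{HH}$ are at least $1/4$.
\item $\sum_{j\in H\setminus\{i\}}\Gamma_{ij}^2\le80L/J^2$ for every $i\in H$.
\item $\sum_{j\in H\setminus\{i\}}\Gamma_{ij}^2\le22/J^2$ for all but at most
  $9L$ indices $i\in H$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:hard}
There is a constant $c_0\in(0,1]$, depending only on $\epsilon$, such that when
$w\sim N(0,\Lambda)$, any policy succeeds within $c_0mT$ steps with probability
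at most $1/4+o(1)$.
\end{lemma}
\begin{proof}
Reveal all the $X^{(i)}$ for free. Condition on them, assuming the conclusions
of Lemma~\ref{lem:design}, and on the policy's internal randomness. The policy
then adaptively queries at most $c_0m$ distinct values $Y_i$, one per complete
run. We may assume it makes exactly $\lfloor c_0m\rfloor$ queries.

Let $H_t$ be the set of the first $t$ queries. Each query is a function of
earlier answers, so the usual formulas for Gaussian conditioning apply. Given
the first $t$ answers, $Y_i$ is Gaussian with some mean $\mu_{i,t}$ and variance
$\Gamma_{ii}-Q_{i,t}$, where
\[
  Q_{i,t}=\Gamma_{iH_t}\Gamma_{H_tH_t}^{-1}\Gamma_{H_ti}\le4\sum_{j\in H_t}\Gamma_{ij}^2 .
\]
For any $\theta$, the variable $\exp(\theta\mu_{i,t}-\theta^2Q_{i,t}/2)$ is the
conditional expectation of $\exp(\theta Y_i-\theta^2\Gamma_{ii}/2)$, and so has
mean 1. By Markov's inequality and a union bound, with probability $1-O(1/m)$,
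\begin{equation}\label{eq:mean}
  \mu_{i,t}\le\frac{\theta Q_{i,t}}2+\frac{6L}\theta
  \quad\text{for all $i$, all $t$, and $\theta\in\{L,L^{3/2}\}$.}
\end{equation}

Apply Lemma~\ref{lem:design} to the final set of queries. At the moment it is
made, every query has $Q=O(1/L)$, and all but at most $9L$ have $Q=O(1/L^2)$.
Under \eqref{eq:mean}, there is thus a constant $c_1=c_1(\epsilon)$ such that
every query has conditional mean $\mu\le c_1$ (take $\theta=L$), and all but at
most $9L$ have $\mu\le c_1/\sqrt L$ (take $\theta=L^{3/2}$).

Call a query \emph{ordinary} if $\mu\le c_1/\sqrt L$, and \emph{exceptional} if
$c_1/\sqrt L<\mu\le c_1$. These properties are determined before the query is
answered. Given the past, a query of either kind succeeds with probability at
most $\tail\big((a-\mu)/\sqrt{1+m^{-1/3}}\big)$. By \eqref{eq:shift} and
$a\le\sqrt{2L}$, this is at most $c_2/m$ for an ordinary query, where
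$c_2=c_2(\epsilon)\ge1$, and at most $m^{-1+o(1)}$ for an exceptional one.

For the policy to succeed, either \eqref{eq:mean} fails, or an ordinary query
succeeds, or one of the first $9L$ exceptional queries succeeds. The total
probability is at most $c_0c_2+o(1)$. Take $c_0=1/(4c_2)$.
\end{proof}

By Lemma~\ref{lem:hard}, for every policy there is a typical $w$ for which it
needs more than $c_0mT$ steps with probability at least $1/2$. Together with
Lemma~\ref{lem:easy}, this proves Theorem~\ref{thm:main}(b).

\subsection{Relationship to Rank-Based Policies}

Call a policy \emph{rank-based} if it uses its observations only to compare
values $F_t$ of different runs at the same $t$. This class contains all restart
schedules, Successive Halving and Hyperband. It also contains the above-median
and explore-exploit algorithms of \citet{streeter}, if their quantiles are
taken to be order statistics. Two simple examples show that
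Theorem~\ref{thm:main}(a) needs both the numerical values and some assumption
on the prior.

\begin{proposition}\label{prop:rank}
Let $3\le T\le C/2$. Every rank-based policy has $\etts=\Omega(TC)$ on some
Gaussian instance with $\OPT\le C$. Every policy has $\etts=\Omega(TC)$ on some
non-Gaussian instance with $\OPT\le C$.
\end{proposition}
\begin{proof}
Let $W$ and $Y$ be independent standard normals, let $\tail(a)=4/C$, and set
$F_1=W$, $F_t=W+\zeta Y$ for $1<t<T$, and $F_T=Y$. For $\zeta>0$, two
observations determine $Y$, so $\OPT\le C/2+T\le C$. For $\zeta=0$, each
complete run succeeds with probability $4/C$ regardless of how it was chosen,
so the probability of success within $TC/8$ steps is at most $1/2$. As
$\zeta\to0$, with probability tending to 1, all comparisons among the first
$TC/8$ seeds agree with those for $\zeta=0$. This proves the first claim.

For the second, let $F_1$ be uniform on $\{1,\dots,k\}$ with
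$k=\lfloor C/2\rfloor$, let $F_t=0$ for $1<t<T$, and let $F_T$ be the indicator
that $F_1=k^*$, with $a=1$. Then $\OPT\le k+T\le C$. If $k^*$ is uniformly
random, each complete run tests one of its possible values, so $(k+1)/2$
complete runs are needed on average.
\end{proof}

\subsection{General Success Conditions}\label{sec:general}

We now drop the fixed horizon. A curve is an infinite Gaussian sequence, and we
are given Borel sets $\mathcal S_t\subseteq\R^t$. A run succeeds at the first
$t$ for which $F_{1:t}\in\mathcal S_t$. For example, success might mean that
$F_t\ge a$, or that accuracy has stayed above $a$ for ten consecutive steps.

\begin{theorem}\label{thm:general}
For every success condition there is a policy $\pi$ such that
$\etts(\pi)=O(C^{3/2}\log C)$ for every $C\ge2$ and every Gaussian prior with
$\OPT\le C$. The implied constant is absolute. A lower bound of
$\Omega(C^{3/2})$ holds already for conditions of the form ``$F_t\ge a$ for
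some $t$''.
\end{theorem}

For the lower bound, use the priors of \S\ref{sec:lower} with
$T=\lfloor C/2\rfloor$, and let $F_t=0$ for $t>T$. Allowing earlier success
cannot increase $\OPT$. The probability that any of the first $N$ curves reaches
$a$ before time $T$ is at most $Nd\,\tail(m)=o(1)$, so Lemma~\ref{lem:hard}
still applies.

For the upper bound, the policy runs rounds with horizons $H=4,8,16,\dots$. In
each round let $m=\lceil\sqrt H/\ln H\rceil$, and let $p(y)$ be the probability
that a curve succeeds by time $H$, given $F_{1:m}=y$. There is no longer a
single number to predict, and we cannot afford to estimate an $H\times H$
covariance matrix. Instead we estimate $p(y)$ from \emph{synthetic} curves,
which are linear combinations of observed ones.

\begin{lemma}\label{lem:synthetic}
From $O(m\log^2H)$ curves of length $H$ we can construct an estimator $\hat p$
such that, with probability $1-o(1)$, each of $H$ fresh prefixes $y$ satisfies
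\begin{equation}\label{eq:phat}
  |\hat p(y)-p(y)|\le0.4\,p(y)+8H^{-2}.
\end{equation}
The $o(1)$ term is uniform over priors and success conditions.
\end{lemma}
\begin{proof}
Consider one batch of $n=\lceil2^{17}m\ln H\rceil$ curves
$F^{(1)},\dots,F^{(n)}$. Let $\alpha^0\in\R^n$ be the minimum-norm solution of
\[
  \sum_j\alpha_j=1,\qquad\sum_j\alpha_jF^{(j)}_{1:m}=y,
\]
which exists almost surely, and let $h=|\alpha^0|^2$. If $h>1$, the batch
reports 0. Otherwise, draw $H^4$ independent uniform unit vectors $u$ from the
null space of this system. For each, let $\alpha=\alpha^0+\sqrt{1-h}\,u$, which
is a solution of norm 1, and form the curve $\sum_j\alpha_jF^{(j)}$. The batch
reports the fraction of these curves that succeed by time $H$.

Write $F^{(j)}=\psi(F^{(j)}_{1:m})+\xi_j$, where $\psi$ is affine and the
$\xi_j$ are i.i.d.\ centered Gaussian vectors, independent of the prefixes. A
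synthetic curve equals $\psi(y)+\sum_j\alpha_j\xi_j$. Given all the prefixes,
it therefore has exactly the conditional law of a curve that starts with $y$.
So when $h\le1$, the report has conditional mean $p=p(y)$.

We next bound $h$. Choose affine coordinates in which a prefix is standard
normal, of dimension at most $m$. With probability at least $1-He^{-m/8}$, all
fresh prefixes have $|y|^2\le2m$. Fix such a $y$. If $\bar X$ and $\Sigma$ are
the mean and scatter matrix of the batch's prefixes, then
$h=1/n+(y-\bar X)\cdot\Sigma^{-1}(y-\bar X)$. By \eqref{eq:wishart} in Appendix
A, $\E h\le7m/n$. Thus $h\le\eta:=1/(1000\ln H)$ with probability at least
$15/16$. Condition on batch prefixes for which this holds.

Two synthetic curves have noise terms with correlation
$\varrho=\alpha\cdot\alpha'=h+(1-h)\,u\cdot u'$. By concentration on the
sphere, $|\varrho|\le2\eta$ except with probability
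$2e^{-(n-m-1)\eta^2/2}$, which is at most $H^{-4}$ for large $H$. Gaussian
hypercontractivity \citep{nelson} says that for $\varrho$-correlated copies
$\xi,\xi'$ of a centered Gaussian vector, and any Borel set $S$,
\[
  \Prob[\xi\in S,\ \xi'\in S]\le\Prob[\xi\in S]^{2/(1+|\varrho|)}.
\]
Both curves therefore succeed with probability at most $p^{2-4\eta}+H^{-4}$.
Considering $p\ge H^{-2}$ and $p<H^{-2}$ separately shows that
$p^{2-4\eta}\le1.01(p^2+H^{-4})$. Hence the report has variance at most
$0.01p^2+4H^{-4}$, and by Chebyshev's inequality it satisfies \eqref{eq:phat}
with probability at least $15/16$.

A batch thus satisfies \eqref{eq:phat} at $y$ with probability at least $7/8$.
Let $\hat p$ be the median report of $R=2\lceil2\ln H\rceil+1$ independent
batches. It violates \eqref{eq:phat} at $y$ with probability at most
$(7/16)^{R/2}\le H^{-3/2}$. A union bound over the $H$ prefixes completes the
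proof.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:general}]
In round $H$, construct $\hat p$, run $H$ fresh seeds to length $m$, and extend
the $k=\lceil H/m\rceil$ runs with largest $\hat p$ to length $H$. This costs
$O(Hm\log^2H+kH)=O(H^{3/2}\log H)$.

Suppose $H$ is large and $H\ge AC$, where $A=100$. Let $\theta=Am/(8H)\le1$. By
\eqref{eq:opt}, some stopping rule has $q\ge Ac/(2H)$. We divide its successes
into those after time $H$, those by time $H$ with $p\ge\theta$, and those by
time $H$ with $p<\theta$. A prefix that has already succeeded has $p=1$, so
successes of the last kind require more than $m$ observations. By Markov's
inequality,
\[
  q\le\frac cH+\E\big[p\,\mathbf 1\{p\ge\theta\}\big]+\theta\,\frac cm .
\]
Since $c\ge1$, it follows that $\E[p\,\mathbf 1\{p\ge\theta\}]\ge A/(4H)$.

By the Chernoff bound, the sum of $p\,\mathbf 1\{p\ge\theta\}$ over the $H$
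prefixes is at least $A/8$, except with probability $e^{-A/32}$. Because
$k\theta\ge A/8$, the $k$ largest values of $p$ then sum to at least $A/8$.
Under \eqref{eq:phat}, the values of $p$ for the $k$ chosen runs sum to at least
$(0.6A/8-16kH^{-2})/1.4\ge A/20$. Their continuations are conditionally
independent, so the round fails with probability at most
$e^{-A/32}+e^{-A/20}+o(1)\le1/10$. The quantity $H^{3/2}\ln H$ grows by a factor
between 2 and 5 per round, so the expected total cost is $O(C^{3/2}\log C)$.
\end{proof}

\section{Conclusions}

We have determined the cost of early stopping when the prior is known only to
be Gaussian. Our main conclusions are:
\begin{itemize}
\item For a target final accuracy and $C^{1/2+\epsilon}\le T\le C/2$, the
  minimax cost is that of $\Theta(\sqrt C)$ complete runs. For shorter
  horizons, expected time $O(C^{1+\epsilon})$ is achievable.
\item Ranking runs by a learned linear prediction is enough to attain this
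  rate. Ranking them by observed accuracy is, in the worst case, no better than
  random search up to a constant factor.
\item The worst-case exponent remains $3/2$ when arbitrary success conditions
  are allowed.
\end{itemize}

These are worst-case results for exactly Gaussian curves. The constants in our
analysis are large, and we have not evaluated the policies experimentally. We
leave open whether the logarithm in Theorem~\ref{thm:general} can be removed,
and what the exact rate is when $T$ is near or below $\sqrt C$.

\begin{thebibliography}{99}
\bibitem[Baker et~al.(2017)]{baker} B.~Baker, O.~Gupta, R.~Raskar, and N.~Naik.
Accelerating neural architecture search using performance prediction.
arXiv:1705.10823, 2017.
\bibitem[Breiman(1996)]{breiman} L.~Breiman. Stacked regressions.
\emph{Machine Learning}, 24, 1996.
\bibitem[Cochran(1951)]{cochran} W.~G. Cochran. Improvement by means of
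selection. \emph{Second Berkeley Symposium on Mathematical Statistics and
Probability}, 1951.
\bibitem[Davidson and Szarek(2001)]{davidson} K.~Davidson and S.~Szarek. Local
operator theory, random matrices and Banach spaces. \emph{Handbook of the
Geometry of Banach Spaces}, volume 1, 2001.
\bibitem[Derrida(1985)]{derrida} B.~Derrida. A generalization of the random
energy model which includes correlations between energies. \emph{Journal de
Physique Lettres}, 46, 1985.
\bibitem[Domhan et~al.(2015)]{domhan} T.~Domhan, J.~T. Springenberg, and
F.~Hutter. Speeding up automatic hyperparameter optimization of deep neural
networks by extrapolation of learning curves. \emph{IJCAI}, 2015.
\bibitem[Hennig et~al.(2026)]{hennig} L.~Hennig, J.~Brandt, L.~Fehring,
B.~Hammer, M.~Lindauer, and M.~Wever. Provably reduced sample cost in
prior-guided hyperparameter optimization. arXiv:2606.04866, 2026.
\bibitem[Jamieson and Talwalkar(2016)]{jamieson} K.~Jamieson and A.~Talwalkar.
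Non-stochastic best arm identification and hyperparameter optimization.
\emph{AISTATS}, 2016.
\bibitem[Klartag and Regev(2011)]{klartag} B.~Klartag and O.~Regev. Quantum
one-way communication can be exponentially stronger than classical
communication. \emph{STOC}, 2011.
\bibitem[Langsrud(2005)]{langsrud} \O.~Langsrud. Rotation tests.
\emph{Statistics and Computing}, 15, 2005.
\bibitem[Li et~al.(2018)]{li} L.~Li, K.~Jamieson, G.~DeSalvo, A.~Rostamizadeh,
and A.~Talwalkar. Hyperband: A novel bandit-based approach to hyperparameter
optimization. \emph{JMLR}, 18, 2018.
\bibitem[Luby et~al.(1993)]{luby} M.~Luby, A.~Sinclair, and D.~Zuckerman.
Optimal speedup of Las Vegas algorithms. \emph{Information Processing Letters},
47, 1993.
\bibitem[Nelson(1973)]{nelson} E.~Nelson. The free Markoff field.
\emph{Journal of Functional Analysis}, 12, 1973.
\bibitem[Rockafellar(1970)]{rockafellar} R.~T. Rockafellar. \emph{Convex
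Analysis}. Princeton University Press, 1970.
\bibitem[Russo et~al.(2021)]{russo} D.~Russo, A.~Zeevi, and T.~Zhang. Learning
to stop with surprisingly few samples. arXiv:2102.10025, 2021.
\bibitem[Scaman(2023)]{scaman} K.~Scaman. Black-box acceleration of Las Vegas
algorithms and algorithmic reverse Jensen's inequalities. arXiv:2304.11017,
2023.
\bibitem[Streeter(2019)]{streeter} M.~Streeter. Bayes optimal early stopping
policies for black-box optimization. arXiv:1902.08285, 2019.
\bibitem[Swersky et~al.(2014)]{swersky} K.~Swersky, J.~Snoek, and R.~P. Adams.
Freeze-thaw Bayesian optimization. arXiv:1406.3896, 2014.
\bibitem[Wang et~al.(2018)]{wang} Z.~Wang, B.~Kim, and L.~P. Kaelbling. Regret
bounds for meta Bayesian optimization with an unknown Gaussian process prior.
\emph{NeurIPS}, 2018.
\bibitem[Wolpert(1992)]{wolpert} D.~Wolpert. Stacked generalization.
\emph{Neural Networks}, 5, 1992.
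\bibitem[Yang(2025)]{yang} H.~Yang. Greedy selection under independent
increments: A toy model analysis. arXiv:2506.17941, 2025.
\end{thebibliography}

\section*{Appendix A}

We now give the two proofs deferred from the main text.

\begin{proof}[Proof of Lemma~\ref{lem:ls}]
The support of $X$ is an affine subspace of dimension $d'\le d$, on which all
least-squares fits almost surely agree. Choose coordinates in which
$X\sim N(0,I_{d'})$. Let $\bar X$ be the mean of the samples $X^{(j)}$, and let
$\Sigma=\sum_j(X^{(j)}-\bar X)(X^{(j)}-\bar X)^\top$. This matrix is Wishart
with $n-1$ degrees of freedom, and
\begin{equation}\label{eq:wishart}
  \Sigma\text{ is independent of }\bar X,\qquad
  \E\,\Sigma^{-1}=\frac{I}{n-d'-2}\preceq\frac2nI .
\end{equation}
Let $\xi_j$ be the value of $Y-\E[Y\mid X]$ on sample $j$, and let
$\sigma^2\le1$ be its variance. Then $e(x)=\bar\xi+\beta\cdot(x-\bar X)$, where
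$\beta=\Sigma^{-1}\sum_j(X^{(j)}-\bar X)\xi_j$. Given the $X^{(j)}$, the
variables $\bar\xi$ and $\beta$ are independent and centered, with covariances
$\sigma^2/n$ and $\sigma^2\Sigma^{-1}$. Hence
\[
  \E\|e\|^2\le\frac1n+\Big(1+\frac1n\Big)\frac{2d'}n\le\frac{5d}n .
\]
If $W=z\cdot X$ with $|z|\le1$, then $\langle e,W\rangle=\beta\cdot z$, whose
second moment is at most $2/n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
All three claims pass to subsets, so we may assume $|H|=m$. There are at most
$N^m=e^{4mL}$ such sets. We have $\tr\Lambda=1$, and $\lambda:=\tr\Lambda^2$
lies between $1/(J^2m)$ and $2/(J^2m)$.

For $b\in\{1,2\}$, the diagonal entries of $\Lambda^b/\tr\Lambda^b$ sum to 1 and
are at most $1/m$. By Bernstein's inequality for sub-exponential variables, each
of the bounds
\begin{equation}\label{eq:gram}
  \big|X^{(i)}\cdot\Lambda^bX^{(j)}-\mathbf 1\{i=j\}\,\tr\Lambda^b\big|
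  \le m^{-1/3}\,\tr\Lambda^b
\end{equation}
fails with probability $e^{-\Omega(m^{1/3})}$. All of them thus hold with
probability $1-o(1)$. The case $b=1$ gives the bound on $\Gamma_{ii}$.

\emph{Claim 1.} An $m\times d_j$ standard Gaussian matrix has smallest singular
value at least $\sqrt{d_j}-\sqrt m-x$, except with probability $e^{-x^2/2}$
\citep[Theorem II.13]{davidson}. Take $x=\sqrt{10mL}$, and a union bound over
$H$ and over the blocks $j>J/2$. These blocks have $d_j\ge m^{1+\Omega(1)}$, so
each contributes at least $(1-o(1))I/J$ to $\Gamma_{HH}$ in the semidefinite
order. There are at least $J/2$ of them, and the other blocks contribute
positive semidefinite matrices.

\emph{Claim 2.} Given $X^{(i)}$, each $\Gamma_{ij}$ with $j\ne i$ is a centered
Gaussian with variance $X^{(i)}\cdot\Lambda^2X^{(i)}$, which is at most
$2\lambda$ under \eqref{eq:gram}. Except with additional probability
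$2N^2e^{-10L}=o(1)$, we therefore have $\Gamma_{ij}^2\le40\lambda L$ for all
$i\ne j$. Summing over $j$ gives at most $40m\lambda L\le80L/J^2$.

\emph{Claim 3.} Let $u=\lceil9L\rceil$, and fix $U\subseteq H$ with $|U|=u$.
Condition on $(X^{(i)})_{i\in U}$, assuming \eqref{eq:gram} holds for
$i,j\in U$. The vectors $(\Gamma_{ij})_{i\in U}$, for $j\in H\setminus U$, are
independent centered Gaussians. By Gershgorin's theorem their covariance has
norm at most $(1+um^{-1/3})\lambda\le2\lambda$. The Chernoff bound
$\Prob[\chi^2_k\ge5k]\le e^{-k}$ then gives
\[
  \sum_{i\in U}\sum_{j\in H\setminus U}\Gamma_{ij}^2\le10\lambda um,
\]
except with probability $e^{-um}$. There are at most $e^{8mL}$ pairs $(U,H)$, so
this holds for all of them with probability $1-o(1)$. Pairs of distinct indices
within $U$ add at most $40u^2\lambda L\le\lambda um$. Thus every $U$ contains an
index $i$ with $\sum_{j\in H\setminus\{i\}}\Gamma_{ij}^2\le11\lambda m\le22/J^2$,
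and so at most $u-1\le9L$ indices violate this bound.
\end{proof}

\end{document}
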